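# ONE CROSSING IS TOO MANY: LAMINAR PERTURBATION CURVES AND THE CURSE OF DIMENSIONALITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

SLICE models are built so that the curves showing one feature's effect in different contexts are laminar, that is, ordered instead of tangled. We ask how much this visual requirement says about the model, and whether a few crossings could be tolerated. We give each feature a budget that bounds how often two of its centered curves may cross, whichever center is used. Curves may touch freely. For bounded Lipschitz models on $[0,1]^N$, observed with Gaussian noise under an arbitrary input distribution, we determine the minimax squared error from $n$ samples for every choice of budgets, up to logarithmic factors. With no crossings it is $n^{-2/3}+\min\{1,2^N/n\}$. The exponent is that of a single variable, although interactions of every order are allowed. With one crossing and fixed $N\ge2$ it is $n^{-2/(N+1)}$, barely better than the unconstrained $n^{-2/(N+2)}$. The first rate comes from a structure theorem: a continuous model interpolates between two values of a laminar feature through a bivariate copula, and this interpolation never amplifies errors. The jump between zero crossings and one persists for smoother models and for uniformly distributed inputs.

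## 1 INTRODUCTION

**Legible plots as an assumption on the model.** An Individual Conditional Expectation (ICE) plot varies one feature and draws one curve for each setting, or *context*, of the others (Goldstein et al., 2015). Such plots become unreadable when the curves interleave. The SLICE paper (Anonymous, 2026) therefore proposes models whose centered curves form an ordered, *laminar* family. The hope behind this proposal is that a model with simple plots is itself simple. This is not obvious. A plot shows which curves occur, but it does not show which context produces which curve, and that assignment is a function of $N-1$ variables.

**Existing theory.** The SLICE paper treats two cases. If each plot contains one curve, the model is additive. If the curves are affine combinations of two boundary curves (A-SLICE), the model is an additive function plus a multi-affine function of transformed features. Both results assume a formula for the curves. They leave open what follows from ordering alone, and what happens when a few crossings are permitted.

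**Counting crossings.** We measure the legibility of a plot by the largest number of crossings between two of its centered curves, over all choices of center. We measure the complexity of a model class by the minimax error of learning it from data. One might expect complexity to rise gradually with the number of crossings. For instance, polynomials of degree $k+1$ in each variable have at most $k$ crossings and form a finite-dimensional space for every $k$.

**A threshold at zero.** In fact almost the whole increase occurs at the first crossing. For Lipschitz models with ten features, the error decays as $n^{-2/3}$ with no crossings, as $n^{-2/11}$ with one, and as $n^{-2/12}$ with no constraint. Table 1 gives the general picture.

Table 1: Minimax squared error, up to logarithms, for fixed $N\ge2$ and a common budget $k$. Entries marked † are lower bounds for every $N\ge2$ and are proved sharp for $N>(s+1)(2k+5)$. The last row is classical (Stone, 1982).

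| Crossings | Lipschitz, any inputs | Smoothness $s\ge2$, any inputs | Smoothness $s\ge2$, uniform inputs |
|---|---|---|---|
| $k=0$ | $n^{-2/3}$ | $n^{-s/(s+1)}$ | $n^{-s/(s+1)}$ |
| $1\le k<\infty$ | $n^{-2/(N+1)}$ | $n^{-2s/(2s+N-1)}$ † | $n^{-(2s+1)/(2s+N)}$ † |
| Unrestricted | $n^{-2/(N+2)}$ | $n^{-2s/(2s+N)}$ | $n^{-2s/(2s+N)}$ |

**Contributions.** First, we characterize the features of a continuous model that have no crossings by a two-point interpolation formula (Theorem 1). Second, we show that Lipschitz models with no crossings are learnable at the univariate rate plus a necessary term $2^N/n$, and that this is robust to approximate laminarity (Theorem 2). Third, we find the Lipschitz rate for every vector of budgets, including its dependence on their size (Theorem 3). Finally, we treat higher smoothness, uniform inputs, derivative curves, and single-center SLICE models with bi-Lipschitz interpolation (Theorem 4, Propositions 2 and 3).

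## 2 RELATED WORKS

**Models with simple feature effects.** Additive models attain the univariate minimax exponent (Stone, 1985) but have no interactions. Conditionally additive local models (Gkolemis et al., 2026) allow a few shape functions per feature, selected by trees. SLICE (Anonymous, 2026) supplies the notion of laminarity studied here. Its affine case resembles the interpolation-based decompositions of utility functions in Bell (1979). To our knowledge, minimax rates under a crossing constraint on ICE curves have not been obtained before.

**Shape constraints.** On a grid, a laminar feature makes the table of values against contexts a permuted Monge matrix. Hütter et al. (2020) found the minimax rates for such matrices, and theirs is the closest statistical work. Applied to one feature, that theory leaves a free offset for every context, so the curse of dimensionality remains. We need the constraints of all features together. Coordinatewise monotonicity does not remove the curse (Han et al., 2019). Entire monotonicity and bounded Hardy–Krause variation give the rate $n^{-2/3}$ on lattices, up to logarithms, by controlling mixed differences of all orders up to $N$ (Fang et al., 2021). Laminarity involves only the signs of four-point differences. It admits functions such as $(x_1+x_2+x_3-1)_+$, whose Hardy–Krause variation is infinite. Dimension-free exponents are also known when a compositional form is assumed (Schmidt-Hieber, 2020). Here the composition is derived from the plots.

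**Tools.** We use elementary properties of copulas (Nelsen, 2006) and the principle that order-preserving maps commuting with translations are nonexpansive (Crandall & Tartar, 1980). The near-univariate entropy of bivariate distribution functions is known, with better logarithms than in our short proof (Blei et al., 2007; Gao, 2013). The passage from entropy and packings to risk is standard.

## 3 CROSSING NUMBERS AND LAMINAR FEATURES

**Notation.** A model is a continuous function $f:[0,1]^N\to\mathbb R$. When a feature $i$ is singled out, we write $f(t,y)$, where $t=x_i$ and $y=x_{-i}$ is the context. The *perturbation curve* centered at $c$ is $f(\cdot,y)-f(c,y)$. A *difference* of feature $i$ is a function $d=f(\cdot,y')-f(\cdot,y)$. We write $[p]_0^1$ for $p$ clipped to $[0,1]$.

### 3.1 Counting crossings

Given a total order $\prec$ on $[0,1]$, a function has at least $j$ *sign changes* if it takes nonzero values of alternating sign at some points $t_0\prec\dots\prec t_j$.

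**Definition 1.** The *crossing number* $\kappa_i(f)$ is the least $k\in\{0,1,\dots,\infty\}$ for which there is a total order on $[0,1]$ with the following property. For every difference $d$ of feature $i$ and every $z\in\mathbb R$, the function $d-z$ has at most $k+1$ sign changes. Feature $i$ is *laminar* if $\kappa_i(f)=0$.

One sign change is free because centered curves always meet at the center. Reordering is allowed because SLICE lets all curves cross together where its boundary curves cross. Our upper bounds allow any order and our lower bounds use the usual one, so the rates hold under either convention.

Recall that $f$ is a SLICE at the center $(c_1,\dots,c_N)$ if every feature satisfies
$$f(t,y)-f(c_i,y)=l_i(t)+w_i(t)\,h_i(t,r_i(y)).\tag{1}$$
Here all functions are continuous, $l_i(c_i)=w_i(c_i)=0$, $r_i$ takes values in $[0,1]$, and $h_i(t,\cdot)$ is an increasing bijection of $[0,1]$. A-SLICE is the case $h_i(t,r)=r$.

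**Proposition 1.**

*(a) For the usual order, the property in Definition 1 holds if and only if, for every center $c$, any two perturbation curves cross at most $k$ times in total on $[0,c)$ and $(c,1]$.*

*(b) A feature is laminar if and only if all its differences are monotone in one common order.*

*(c) If $f$ is an A-SLICE, or is a SLICE at every center, then all its features are laminar.*

All proofs are in Appendix A.

### 3.2 The form of a laminar feature

A *copula* is a function $Q:[0,1]^2\to[0,1]$ with nonnegative increments over rectangles, $Q(v,0)=Q(0,v)=0$ and $Q(v,1)=Q(1,v)=v$. It is a distribution function and is 1-Lipschitz in each argument.

**Definition 2.** A *gate* is a map
$$\Phi(t;a,b)=a+\Psi(t,b-a),\qquad \Psi(t,p)=l(t)+A\,Q\Big(u(t),\Big[\frac{p-\beta}{A}\Big]_0^1\Big),\tag{2}$$
where $Q$ is a copula, $l:[0,1]\to\mathbb R$ and $u:[0,1]\to[0,1]$ are continuous, $\beta\in\mathbb R$ and $A\ge0$. The last term is zero if $A=0$.

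**Theorem 1.** *A feature of a continuous model $f$ is laminar if and only if there are $t^-,t^+\in[0,1]$ and a gate $\Phi$ such that*
$$f(t,y)=\Phi\big(t;f(t^-,y),f(t^+,y)\big)\quad\text{for all }t,y.\tag{3}$$
*Every gate is nonexpansive:*
$$|\Phi(t;a,b)-\Phi(t;a',b')|\le\max\{|a-a'|,|b-b'|\}.\tag{4}$$

**A-SLICE is the independence copula.** The choice $Q(v,r)=vr$ gives the affine families. Other copulas give further laminar models, such as $\varphi(\sum_iu_i(x_i))$ with $\varphi$ convex, and $\max_S(\alpha_S+\sum_{i\in S}x_i)$.

**Laminar features can be eliminated.** Suppose that features $1,\dots,L$ are laminar. Applying (3) to each in turn expresses $f$ as a binary *gate tree* of depth $L$, with the same gate $\Phi_i$ at every node of level $i$. Its leaves are the restrictions
$$f_\sigma=f(t_1^{\sigma_1},\dots,t_L^{\sigma_L},\,\cdot\,),\qquad\sigma\in\{-,+\}^L.$$
If $L=N$, the model is determined by $N$ gates and $2^N$ numbers. The assignment of curves to contexts contains no further information.

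**Errors only add.** Suppose the leaves of two gate trees are uniformly within $\eta_0$, and their functions $\Psi_i$ are uniformly within $\eta_i$. By (4) and induction on the depth, their outputs satisfy
$$\|f-f'\|_\infty\le\eta_0+\eta_1+\dots+\eta_L.\tag{5}$$

## 4 MINIMAX RATES

**Setting.** For an integer $s\ge1$, let $\mathcal W^s$ consist of the functions whose partial derivatives of orders $0,\dots,s-1$ are bounded by 1 and are 1-Lipschitz in each coordinate. For budgets $\mathbf k=(k_1,\dots,k_N)$, put
$$\mathcal C^s_{\mathbf k}=\{f\in\mathcal W^s:\ \kappa_i(f)\le k_i\text{ for all }i\}.$$
We write $\mathcal C^s_k$ when all budgets equal $k$. We observe $n\ge2$ independent pairs $(X,f(X)+\xi)$, where $X\sim P$ and $\xi$ is an independent standard normal variable. The minimax risk is
$$R_n(\mathcal C)=\inf_{\hat f}\ \sup_P\ \sup_{f\in\mathcal C}\ \mathbb E\|\hat f-f\|^2_{L^2(P)}.$$
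We write $R_n^{\rm unif}$ when $P$ is fixed to be uniform. The notation $a_n\approx b_n$ means $cb_n\le a_n\le Cb_n\log^5n$ for positive constants $c,C$.

### 4.1 What does laminarity buy?

**Theorem 2.** *Let $r_{n,N}=n^{-2/3}+\min\{1,2^N/n\}$. There are absolute constants $c,C>0$ such that, for all $N\ge1$ and $n\ge2$,*
$$c\,r_{n,N}\le R_n(\mathcal C^1_0)\le C\,r_{n,N}\log^7n.$$
*Moreover, suppose that $|f|\le1$ and that for each $i$ there is $g_i\in\mathcal W^1$ with $\kappa_i(g_i)=0$ and $\|f-g_i\|_\infty\le\tau$. Then the same estimator has risk at most $C(r_{n,N}\log^7n+N^2\tau^2)$ at $f$, for every $P$.*

The dimension enters only through a parametric term, which pays for the leaves. In the second statement the $g_i$ may all differ, so approximate laminarity is needed only one plot at a time.

### 4.2 Can a few crossings be tolerated?

**Theorem 3.** *Let $\mathbf k\in\{0,1,\dots,\infty\}^N$ have $M\ge1$ positive entries, the smallest of which is $k$. Then, with constants depending only on $N$,*
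$$R_n(\mathcal C^1_{\mathbf k})\approx n^{-2/3}+\min\Big\{(k/n)^{2/(M+1)},\ n^{-2/(M+2)}\Big\}.$$

For fixed budgets this is the Lipschitz rate in dimension $\max\{1,M-1\}$ if $k<\infty$, and in dimension $M$ if $k=\infty$. Each laminar feature therefore removes one dimension, until one is left. All the positive finite budgets together remove only one more. In particular, allowing one crossing in every plot gives the same exponent as allowing a hundred in one plot and leaving the others unconstrained.

### 4.3 Do smoothness or independent features move the threshold?

**Theorem 4.** *Let $N\ge2$ and $s\ge1$. Constants may depend on $N,s,k$.*

*(a) Both $R_n(\mathcal C^s_0)$ and $R_n^{\rm unif}(\mathcal C^s_0)$ are $\approx n^{-2/3}$ if $s=1$, and $\approx n^{-s/(s+1)}$ if $s\ge2$.*

*(b) For $1\le k<\infty$,*
$$R_n(\mathcal C^s_k)\ge c\,n^{-2s/(2s+N-1)},\qquad R_n^{\rm unif}(\mathcal C^s_k)\ge c\,n^{-(2s+1)/(2s+N)}.$$
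*If $N>(s+1)(2k+5)$, both bounds are sharp up to a factor $C\log n$.*

Smooth laminar models thus have the rate of bivariate regression. With uniform inputs in high dimension, a positive finite budget is worth exactly one dimension and half a derivative.

### 4.4 Does it matter how crossings are counted?

The definition (1) uses a single center. The curse is still absent there, provided the interpolation between the boundary curves is regular.

**Proposition 2.** *Let $N\ge2$ and $\lambda\ge2$. Let $\mathcal S_\lambda$ contain those $f\in\mathcal W^1$ that satisfy (1) at some center, with every $h_i(t,\cdot)$ and its inverse $\lambda$-Lipschitz. Then $cn^{-1/2}\le R_n(\mathcal S_\lambda)\le Cn^{-1/2}$, with constants depending on $N$ and $\lambda$.*

One could also impose the stricter condition that the derivative curves $\partial_if(\cdot,y)$ cross at most once. This does not remove the curse either.

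**Proposition 3.** *Let $N\ge2$ and $s\ge1$. Consider the smooth $f\in\mathcal W^s$ for which any two derivative curves of the same feature cross at most once, in the usual order. This class has $R_n\ge c\,n^{-2s/(2s+\lfloor N/2\rfloor)}$, with $c$ depending on $N$ and $s$.*

## 5 DISCUSSION AND CONCLUSION

Laminarity was introduced to make plots readable. Our results give it a second justification: among common crossing budgets, zero is the only one whose minimax exponent does not deteriorate with the number of features. Theorem 1 also identifies what a parameterization of laminar features must add to A-SLICE, namely one copula per feature. The gates cannot be chosen independently, however, since an arbitrary gate tree need not be laminar in every feature.

Several questions remain. Our estimators minimize over finite nets and are not computationally efficient. We have not determined the rate for single-center SLICE models without the regularity in Proposition 2. Nor have we matched Proposition 3, or Theorem 4(b) for small $N$ beyond the case covered by Theorem 3. Finally, our hard examples have curves that coincide on intervals. A budget that also counted points of contact could behave differently.

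## A THEORETICAL RESULTS

### A.1 Proof of Proposition 1

(a) Two curves centered at $c$ differ by $d-d(c)$. Suppose this function has at least $k+1$ sign changes in total on the two sides of $c$. Choose points witnessing them, using no points from a side without sign changes. If both sides are used and the two innermost points have opposite signs, then $d-d(c)$ has at least $k+2$ sign changes. Otherwise, insert $c$ and take $z$ close to $d(c)$, so that $d(c)-z$ has the sign opposite to its neighbors. Then $d-z$ has at least $k+2$ sign changes.

Conversely, suppose $d-z$ alternates at $t_0<\dots<t_{k+2}$. Choose $c\in(t_0,t_1)$ with $d(c)=z$. There are then $k+1$ crossings to the right of $c$.

(b) A function fails to be monotone exactly when there is an ordered triple whose middle value is strictly above both others or strictly below both. This happens exactly when some $d-z$ has two sign changes.

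(c) For an A-SLICE, every difference is a constant plus a multiple of $w_i$. It suffices to order $[0,1]$ by $w_i$, breaking ties by the usual order.

Now let $f$ be a SLICE at every center. If all differences of a feature are constant, there is nothing to prove. Otherwise fix a nonconstant difference $d_0$, and let $d=f(\cdot,y')-f(\cdot,y)$ be any difference. The representation (1) at the center $c$ gives
$$\operatorname{sgn}(d(t)-d(c))=\operatorname{sgn}w^c(t)\cdot\operatorname{sgn}(r^c(y')-r^c(y)).$$
For $d_0$ the last factor is nonzero. Hence there is $\sigma(c)\in\{-1,0,1\}$ with
$$\operatorname{sgn}(d(t)-d(c))=\sigma(c)\operatorname{sgn}(d_0(t)-d_0(c))\quad\text{for all }t.$$
Exchanging $t$ and $c$ shows that $\sigma(t)=\sigma(c)$ whenever $d_0(t)\ne d_0(c)$. Two points with equal values of $d_0$ can both be compared with a third point, so $\sigma$ is constant. Thus every difference is monotone when $[0,1]$ is ordered by $d_0$. □

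### A.2 Proof of Theorem 1

In (2), $\Psi(t,\cdot)$ is nondecreasing and 1-Lipschitz. Therefore
$$\Phi(t;a,b)-\Phi(t;a',b')=(1-\theta)(a-a')+\theta(b-b')$$
for some $\theta\in[0,1]$, which gives (4).

If (3) holds, each difference is a constant plus $A[Q(u(t),r')-Q(u(t),r)]$ for some $r,r'$. This is monotone in $u(t)$, so the feature is laminar.

Conversely, let all differences be monotone for $\prec$. Write $y\preceq y'$ if $f(\cdot,y')-f(\cdot,y)$ is nondecreasing. This is a total preorder on contexts. Define
$$\mu(t,t';y,y')=f(t',y')-f(t,y')-f(t',y)+f(t,y).$$
For $t\preceq t'$ and $y\preceq y'$, we regard this as the mass of the ordered rectangle $[t,t']\times[y,y']$. Masses are nonnegative and additive under subdivision, so they cannot decrease when a rectangle is enlarged.

Let $A$ be the maximum of $\mu$ over all arguments, which exists by compactness. If $A=0$, then $\mu\equiv0$ by antisymmetry. In that case (3) holds with $t^\pm=0$, $u=0$, $\beta=0$ and $l(t)=f(t,y)-f(0,y)$, and we let $y^-=y^+$ be any context.

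Otherwise let $(t^-,t^+;y^-,y^+)$ attain the maximum. After exchanging both pairs if necessary, $t^-\prec t^+$. Since $A>0$, we also have $y^-\preceq y^+$. Call this rectangle $I^*\times J^*$, and put
$$u(t)=\frac{\mu(t^-,t;y^-,y^+)}{A},\qquad\rho(y)=\frac{\mu(t^-,t^+;y^-,y)}{A}.$$
Both functions are continuous, and both are nondecreasing in their respective orders. Maximality gives $u\le1$ and $1-u(t)=\mu(t,t^+;y^-,y^+)/A\le1$. Since $u(t^-)=0$ and $u(t^+)=1$, the range of $u$ is $[0,1]$. The same holds for $\rho$.

Given an ordered rectangle $I\times J$, choose an ordered rectangle $\bar I\times\bar J$ containing both it and $I^*\times J^*$. By maximality, $\bar I\times\bar J$ and $\bar I\times J^*$ both have mass $A$. The two strips by which they differ therefore have mass zero. Consequently
$$\mu(I\times J)\le\mu(I\times\bar J)=\mu(I\times J^*).$$
Symmetrically, $\mu(I\times J)\le\mu(I^*\times J)$. Thus, for all arguments,
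$$|\mu(t,t';y,y')|\le A\min\{|u(t')-u(t)|,\ |\rho(y')-\rho(y)|\}.$$
It follows that
$$Q(u(t),\rho(y))=\mu(t^-,t;y^-,y)/A$$
defines a function on $[0,1]^2$. Substituting $t^\pm$ and $y^\pm$ gives the boundary values of a copula. Its rectangle increments are nonnegative, because $u(t)<u(t')$ forces $t\prec t'$ and $\rho(y)<\rho(y')$ forces $y\preceq y'$. Hence $Q$ is a copula.

Finally, set $l(t)=f(t,y^-)-f(t^-,y^-)$ and $\beta=l(t^+)$. Then
$$f(t,y)=f(t^-,y)+l(t)+AQ(u(t),\rho(y)),\qquad A\rho(y)=f(t^+,y)-f(t^-,y)-\beta,$$
which is (3). □

### A.3 Standard tools

Let $H(\mathcal C,\varepsilon)$ be the logarithm of the least number of sets of uniform diameter at most $\varepsilon$ that cover $\mathcal C$. We bound it by assigning codes to functions so that functions with equal codes are close. The *cost* of a code is the logarithm of the number of its possible values. We use four known facts.

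**(F1)** In $D\ge1$ variables, $H(\mathcal W^s,\varepsilon)\le C_{D,s}\,\varepsilon^{-D/s}$ (Kolmogorov & Tikhomirov, 1959).

**(F2)** Let $|f|\le1$, and let $\mathcal N$ be a finite set of measurable functions bounded by 1. For every $P$, least squares over $\mathcal N$ has risk at most
$$C\Big(\min_{g\in\mathcal N}\|g-f\|^2_{L^2(P)}+\frac{1+\log|\mathcal N|}{n}\Big),$$
with $C$ absolute (Schmidt-Hieber, 2020, Lemma 4). In particular, $R_n(\mathcal C)\le C(\varepsilon^2+(1+H(\mathcal C,\varepsilon))/n)$ for $\mathcal C\subseteq\mathcal W^1$.

**(F3)** Suppose a class contains $f_0+\sum_{a\in B}\omega_a\phi_a$ for all $\omega\in\{0,1\}^B$. Suppose the $\phi_a$ are orthogonal in $L^2(P)$, with common norm $\zeta$ and $n\zeta^2\le1$. Then the minimax risk under $P$ is at least $c|B|\zeta^2$, with $c$ absolute. This is Assouad's lemma (Tsybakov, 2009, Theorem 2.12), since neighboring hypotheses have Kullback–Leibler divergence $n\zeta^2/2$.

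**(F4)** A family of subsets of a $p$-element set with VC dimension at most $v$ has at most $(p+1)^v$ members (Sauer, 1972).

### A.4 Three lemmas

Let $\mathcal G^s$ be the set of functions $\Psi$ on $[0,1]\times\mathbb R$ constructed in Appendix A.2 from laminar features of models in $\mathcal W^s$.

**Lemma 1 (Entropy of gates).** *For $0<\eta\le1$, $H(\mathcal G^1,\eta)\le C\eta^{-1}\log^5(2/\eta)$, with $C$ absolute. For $s\ge2$, $H(\mathcal G^s,\eta)\le C_{N,s}\,\eta^{-2/s}$.*

*Proof.* Write $\Psi(t,p)=l(t)+G(w(t),p-\beta)$, where $w=Au$ and
$$G(v,p)=AQ([v/A]_0^1,[p/A]_0^1),$$
with $G=0$ if $A=0$. The functions $l$ and $w$ are 2-Lipschitz and bounded by 4, and $|\beta|\le2$. Coding all three to precision $\eta$ costs $O(1/\eta)$.

The function $G$ is 1-Lipschitz in each argument. It is the distribution function of a measure of mass $A\le4$ on $[0,4]^2$. Put $J=\lceil\log_2(4/\eta)\rceil$ and $\delta=\eta/(J+1)^2$. For each $0\le j_1,j_2\le J$, record the masses of the dyadic rectangles with sides $4\cdot2^{-j_1}$ and $4\cdot2^{-j_2}$, rounded down to multiples of $\delta$.

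For one pair $(j_1,j_2)$, this record is a multiset of at most $4/\delta$ rectangles chosen from at most $4^J$. The total cost is therefore at most
$$(J+1)^2(4/\delta)\log(4^J+1)=O(J^5/\eta).$$
Every rectangle from the origin to a point of the finest grid is a union of at most $(J+1)^2$ nonoverlapping dyadic rectangles. So the code determines $G$ to within $\eta$ on that grid, and to within $5\eta$ everywhere. It therefore determines $\Psi$ to within $O(\eta)$. Rescaling $\eta$ proves the first claim.

For the second claim, put $y_\theta=(1-\theta)y^-+\theta y^+$ and
$$S(t,\theta)=f(t,y_\theta)-f(t^-,y_\theta),\qquad p(\theta)=S(t^+,\theta).$$
The range of $p$ is $[p(0),p(1)]=[\beta,\beta+A]$. We have $\Psi(t,p(\theta))=S(t,\theta)$, and $\Psi(t,\cdot)$ is constant on each side of this range.

Suppose another gate has $\tilde S$ and $\tilde p$ within $\eta$ of $S$ and $p$. Then
$$|\Psi(t,p(\theta))-\tilde\Psi(t,p(\theta))|\le|S(t,\theta)-\tilde S(t,\theta)|+|p(\theta)-\tilde p(\theta)|\le2\eta.$$
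For $v\ge p(1)$, we have $\Psi(t,v)=S(t,1)$ and $|\tilde\Psi(t,v)-\tilde S(t,1)|\le(\tilde p(1)-v)_+\le\eta$. The case $v\le p(0)$ is symmetric. Hence $\|\Psi-\tilde\Psi\|_\infty\le2\eta$. The functions $S$ and $p$ lie in fixed multiples of $\mathcal W^s$ in two variables and one variable, so (F1) completes the proof. □

**Lemma 2 (One finite budget).** *Let $M\ge2$, $1\le k<\infty$ and $0<\varepsilon\le1$. The functions $g\in\mathcal W^1$ of $M$ variables with $\kappa_1(g)\le k$ have entropy at most $C_Mk\,\varepsilon^{1-M}\log^3(2/\varepsilon)$.*

*Proof.* Let $m=2^J$ with $J\ge1$, and put $T=\{0,1/m,\dots,1-1/m\}$. Record the restriction to $T$ of an order witnessing $\kappa_1(g)\le k$. Also record $g(\cdot,0)$ on $T$ to precision $1/m$. This costs $O(mJ)$.

Let $Y_j=(2^{-j}\mathbb Z\cap[0,1))^{M-1}$. For $1\le j\le J$ and $y\in Y_j$, let $\pi y\in Y_{j-1}$ be obtained by rounding down. The difference $d=g(\cdot,y)-g(\cdot,\pi y)$ satisfies $|d|\le M2^{-j}$.

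We record $d$ on $T$ to precision $\eta=1/(mJ)$ through the sets $\{t\in T:d(t)\ge p\eta\}$, $p\in\mathbb Z$. Only $C_MJ2^{J-j}$ values of $p$ are needed. Applying Definition 1 with $z$ slightly below $p\eta$ shows that the indicator of each set switches at most $k+1$ times along the ordered grid. So each set has at most $2m^{k+1}$ possibilities. The total cost is at most
$$C_M\sum_{j=1}^J2^{j(M-1)}\cdot J2^{J-j}\cdot kJ\le C_MkJ^3m^{M-1}.$$
Summing differences along the chain of parents determines $g$ on $T\times Y_J$ to within $2/m$. The Lipschitz condition then determines it everywhere to within $(2M+2)/m$. Choose the least $J$ that makes this at most $\varepsilon$. □

For the lower bounds, fix a smooth nondecreasing $U$ with $U=0$ on $(-\infty,0]$, $U(1/2)=1/2$ and $U=1$ on $[1,\infty)$. For integers $m\ge1$ and $0\le b<m$, put
$$U_b(t)=U(mt-b),\qquad\psi_b=U_b(1-U_b).$$
The bump $\psi_b$ is supported in the cell $[b/m,(b+1)/m]$, and $\{\psi_b>z\}$ is an interval or empty for every $z\ge0$. For $M\le N$ and $a\in\{0,\dots,m-1\}^M$, put
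$$\phi_a(x)=\gamma m^{-s}\prod_{i=1}^M\psi_{a_i}(x_i).$$
We choose $\gamma=\gamma(M,s)\in(0,1]$ so that every sum of distinct $\phi_a$ has all derivatives of orders $0,\dots,s$ bounded by $1/8$.

**Lemma 3 (Bumps).** *Suppose $\mathcal C$ contains $f_0+\sum_{a\in B}\omega_a\phi_a$ for all $\omega\in\{0,1\}^B$. Then, with $c$ depending only on $M$, $s$ and $\gamma$,*
$$R_n(\mathcal C)\ge c\,m^{-2s}\ \text{ if }n\le|B|m^{2s},\qquad R^{\rm unif}_n(\mathcal C)\ge c\,|B|m^{-2s-M}\ \text{ if }n\le m^{2s+M}.$$

*Proof.* Apply (F3). For the first bound, take $P$ uniform on the midpoints of the cells indexed by $B$, with the other coordinates fixed. Then $\zeta^2=c'm^{-2s}/|B|$. For uniform $P$, we have $\zeta^2=c''m^{-2s-M}$. Both constants lie in $(0,1]$. □

Take $M=s=1$, all $m$ bumps and $m=\lceil n^{1/3}\rceil$. A function of one variable has all crossing numbers zero, so
$$R_n(\mathcal C^1_0)\ge R_n^{\rm unif}(\mathcal C^1_0)\ge c\,n^{-2/3},\tag{6}$$
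with $c$ absolute.

### A.5 Proof of Theorem 2

**Lower bound.** Put $\varepsilon^2=\min\{1,2^N/n\}$. Multi-affine functions with vertex values in $\{0,\varepsilon\}$ belong to $\mathcal W^1$. Their differences are affine, so they belong to $\mathcal C^1_0$. Apply (F3) with $P$ uniform on the vertices and $\zeta^2=\varepsilon^2/2^N$. This gives $R_n\ge c\varepsilon^2$, which we combine with (6).

**Upper bound.** If $2^N>n$, the estimator zero has risk at most 1. Otherwise $N\le\log_2n$. Put $\varepsilon=n^{-1/3}$. Let $\mathcal N$ consist of all gate trees of depth $N$ with leaves in $\varepsilon\mathbb Z\cap[-1,1]$ and gates from an $\varepsilon/N$-net of $\mathcal G^1$, with the output clipped to $[-1,1]$. By Lemma 1,
$$\log|\mathcal N|\le2^N\log(3/\varepsilon)+CN^2\varepsilon^{-1}\log^5(2N/\varepsilon)\le C(2^N+n^{1/3})\log^7n.$$
Let $f$ and $g_i$ be as in the theorem, and take $\Phi_i$ and $t_i^\pm$ from Theorem 1 applied to $g_i$. By (4),
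$$\big|f(t,y)-\Phi_i\big(t;f(t_i^-,y),f(t_i^+,y)\big)\big|\le2\tau.$$
By induction and (4), $f$ is within $2N\tau$ of the tree with these gates and with leaves $f(t_1^{\sigma_1},\dots,t_N^{\sigma_N})$. By (5), it is within $2N\tau+2\varepsilon$ of a member of $\mathcal N$. Now (F2) gives the stated risk. The bound for $\mathcal C^1_0$ is the case $\tau=0$. □

### A.6 Proof of Theorem 3

**Upper bound.** Eliminate the $N-M$ features with budget zero by a gate tree. Each leaf belongs to $\mathcal W^1$ in $M$ variables. Fixing coordinates cannot increase a crossing number, so each leaf has a feature with crossing number at most $k$. We code the gates by Lemma 1, and the leaves by (F1) or, if $M\ge2$ and $k<\infty$, by Lemma 2. Then (5) gives
$$H(\mathcal C^1_{\mathbf k},\varepsilon)\le C_N\big(\varepsilon^{-1}+\min\{k\varepsilon^{1-M},\varepsilon^{-M}\}\big)\log^5(2/\varepsilon).$$
Let $\varepsilon^2$ be the larger of the two summands in the theorem. Then $\varepsilon^{-1}\le n\varepsilon^2$, and at least one of $k\varepsilon^{1-M}$ and $\varepsilon^{-M}$ is at most $n\varepsilon^2$. The result follows from (F2).

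**Lower bound.** Relabel the features so that the first $M$ budgets are positive. Put $q=\min\{\lceil k/2\rceil,m\}$ and
$$B=\big\{a\in\{0,\dots,m-1\}^M:\ (a_1+\dots+a_M)\bmod m<q\big\}.$$
Every axis-parallel line of indices contains exactly $q$ members of $B$, so $|B|=qm^{M-1}$.

Let $f=\sum_{a\in B}\omega_a\phi_a$. For $i\le M$, each curve $f(\cdot,y)$ is a nonnegative combination of at most $q$ bumps $\psi_b$. A difference $d$ therefore has at most $q$ positive and at most $q$ negative coefficients.

For $z\ge0$, the set $\{d>z\}$ is a union of at most $q$ intervals, so $d-z$ has at most $2q$ sign changes. The case $z<0$ is symmetric. Since $2q\le k+1$, we obtain $\kappa_i(f)\le k\le k_i$. For $i>M$, all differences are constant. Hence, for every $s$,
$$\sum_{a\in B}\omega_a\phi_a\in\mathcal C^s_{\mathbf k}\quad\text{for all }\omega\in\{0,1\}^B.\tag{7}$$

Take $s=1$ and $m=\lceil\max\{(2n/k)^{1/(M+1)},(2n)^{1/(M+2)}\}\rceil$. Then
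$$|B|m^2\ge\tfrac12\min\{km^{M+1},m^{M+2}\}\ge n.$$
Lemma 3 gives $R_n\ge cm^{-2}$, which has the order of the second summand. The first summand comes from (6). □

### A.7 Proof of Theorem 4

**Part (a).** The case $s=1$ follows from (6) and the net in Appendix A.5, whose logarithmic size is $O(n^{1/3}\log^5n)$ for fixed $N$.

For $s\ge2$, Lemma 1 and (5) give $H(\mathcal C^s_0,\varepsilon)\le C\varepsilon^{-2/s}$. Then (F2) with $\varepsilon^2=n^{-s/(s+1)}$ gives the upper bound. For the lower bound, take $M=2$, all $m^2$ bumps and $f_0=x_1x_2/2$. Each resulting model lies in $\mathcal W^s$ and has $\partial_1\partial_2f>0$, so its differences are monotone. Apply the uniform bound of Lemma 3 with $m=\lceil n^{1/(2s+2)}\rceil$.

**Lower bounds in (b).** Use (7) with $M=N$ and all budgets equal to 1, so that $|B|=m^{N-1}$. Apply Lemma 3 with $m=\lceil n^{1/(2s+N-1)}\rceil$ for the first bound, and with $m=\lceil n^{1/(2s+N)}\rceil$ for the second.

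**Dictionaries of curves.** Assume $N>(s+1)(2k+5)$. Let $m\ge s+1$ be an integer, and put $\eta=m^{-s-1}$. For $f\in\mathcal C^s_k$, round each curve $f(\cdot,y)$ of feature $i$ by rounding both its argument and its value down to multiples of $\eta$. This changes the curve by at most $2\eta$. Let $\mathcal D_i$ be the set of rounded curves.

A rounded curve is determined by the set
$$E_y=\{(t,z)\in(\eta\mathbb Z)^2\cap([0,1]\times[-1,1]):\ f(t,y)\ge z\}.$$
Points shattered by these sets must have distinct first coordinates. Suppose $k+3$ points were shattered, and list them in the order witnessing $\kappa_i(f)\le k$. The two alternating membership patterns would give a difference with $k+2$ sign changes, which is impossible. So the VC dimension is at most $k+2$, and (F4) gives
$$|\mathcal D_i|\le V:=(C/\eta)^{2k+4}.$$
Listing all the dictionaries costs $O(\eta^{-(2k+5)}\log m)$. By the assumption on $N$, this is $O(m^{N-1}\log m)$.

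**Arbitrary inputs.** Record the dictionaries. For each context in $\{0,1/m,\dots,1\}^{N-1}$, also record which member of $\mathcal D_1$ it produces. The total cost is $O(m^{N-1}\log m)$.

If $f$ and $g$ have the same code, then $e=f-g$ satisfies $|e|\le4\eta$ on the grid of spacing $1/m$. On each grid cube of side $s/m$, $e$ is within $Cm^{-s}$ of a Taylor polynomial of degree less than $s$. By Lagrange interpolation, that polynomial is bounded on the cube by a constant times its largest absolute value at the grid points. Thus
$$\|e\|_\infty\le Cm^{-s}.\tag{8}$$
By (F2), the risk is at most $C(m^{-2s}+m^{N-1}\log m/n)$. Take $m$ of order $n^{1/(2s+N-1)}$.

**Uniform inputs.** For each dictionary $\mathcal D_i$, fix a multiset $T_i$ of $m$ points such that every difference $h$ of two of its members satisfies
$$\int_0^1h^2\le\frac2m\sum_{t\in T_i}h(t)^2+24\|h\|_\infty^2\frac{\log V}{m}.\tag{9}$$
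To see that $T_i$ exists, draw its points independently and uniformly. For $h\ne0$, put $\alpha=\int h^2/\|h\|_\infty^2$. If $\alpha\le24\log V/m$, then (9) is automatic. Otherwise the multiplicative Chernoff bound gives a failure probability of at most $e^{-m\alpha/8}\le V^{-3}$. There are at most $V^2$ differences, so some choice works for all of them.

Extend the code by recording the member of $\mathcal D_1$ produced by each context in $T_2\times\dots\times T_N$. The cost remains $O(m^{N-1}\log m)$. Suppose $f$ and $g$ have the same extended code. Along any line in direction $i$, $e=f-g$ is within $4\eta$ of some $h$ as in (9). Together with (8), this gives, for every context $y$,
$$\int_0^1e(t,y)^2\,dt\le\frac8m\sum_{t\in T_i}e(t,y)^2+Cm^{-2s-1}\log m.$$
Apply this to the coordinates $i=2,\dots,N$ in turn. Since $|e|\le4\eta$ on $[0,1]\times T_2\times\dots\times T_N$, we obtain
$$\int_{[0,1]^N}e^2\le8^{N-1}(4\eta)^2+Cm^{-2s-1}\log m\le C'm^{-2s-1}\log m.$$
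Choose one model for each code and apply (F2). The risk is at most $C(m^{-2s-1}+m^{N-1}/n)\log m$. Take $m$ of order $n^{1/(2s+N)}$. □

### A.8 Proof of Proposition 2

Fix a feature. Let $\Delta(t,y)$ be the left side of (1), and let $t^*$ maximize $|w_i|$. Then
$$|\Delta(t,y)-\Delta(t,y')|\le\lambda|w_i(t^*)|\,|r_i(y)-r_i(y')|\le\lambda^2|\Delta(t^*,y)-\Delta(t^*,y')|.$$
Hence $\Delta(t,y)=\Psi(t,\Delta(t^*,y))$ for a function $\Psi$ that is bounded by 2, 1-Lipschitz in its first argument and $\lambda^2$-Lipschitz in its second. The range of $\Delta(t^*,\cdot)$ is an interval in $[-2,2]$, and we extend $\Psi(t,\cdot)$ by constants outside it. By (F1), such functions have entropy $O_\lambda(\eta^{-2})$.

Thus (3) holds with $t^-=c_i$, $t^+=t^*$ and $\Phi(t;a,b)=a+\Psi(t,b-a)$. This map multiplies input errors by at most $1+2\lambda^2$, so (5) holds with an extra factor $(1+2\lambda^2)^N$. Therefore $H(\mathcal S_\lambda,\varepsilon)\le C_{N,\lambda}\,\varepsilon^{-2}$, and (F2) gives the upper bound.

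For the lower bound, take $M=2$, $s=1$ and $m$ even. Let $f=x_1x_2/2+e$, where $e$ is any sum of distinct bumps supported in $[1/2,1]^2$. At the center $0$, feature 1 satisfies (1) with
$$l_1=0,\qquad w_1(t)=t/2,\qquad r_1=x_2,\qquad h_1(t,r)=r+2e(t,r)/t,$$
where $h_1(t,r)=r$ for $t\le1/2$. We have $h_1(t,0)=0$, $h_1(t,1)=1$ and $\partial_rh_1\in[1/2,3/2]$. Feature 2 is symmetric, and the other features have no effect. So $f\in\mathcal S_\lambda$. Lemma 3 with $|B|=m^2/4$ and $m=2\lceil n^{1/4}\rceil$ gives the lower bound. □

### A.9 Proof of Proposition 3

Put $K=\lfloor N/2\rfloor$ and $M=2K$. Let $B$ consist of the $m^K$ indices of the form $(b_1,b_1,\dots,b_K,b_K)$, and let
$$f_0=\gamma m^{-s}\sum_{j=1}^K\sum_{b=0}^{m-1}U_b(x_{2j-1})\,U_b(x_{2j}).$$
Each inner sum is at most $m$. In any of its derivatives of positive order, at most one term is nonzero at a given point. After decreasing $\gamma$, every $f=f_0+\sum_{a\in B}\omega_a\phi_a$ therefore lies in $\mathcal W^s$.

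By symmetry it suffices to check feature 1. Suppose $x_2$ lies in cell $b$, and put $\theta=U_b(x_2)$. Up to an additive constant and the factor $\gamma m^{-s}$, the curve is
$$\sum_{b'<b}U_{b'}(t)+\theta U_b(t)+\alpha\psi_b(t),\qquad0\le\alpha\le\theta(1-\theta).$$
Its derivative is $v(t)\sum_{b'}U_{b'}'(t)$. Here $v=1$ on the cells before $b$ and $v=0$ on the cells after $b$, while on cell $b$,
$$v(t)=\theta+\alpha(1-2U_b(t))\in[\theta^2,\,1-(1-\theta)^2]\subseteq[0,1].$$
For two contexts with different $b$, the functions $v$ are pointwise ordered, so the derivative curves do not cross. For two contexts with the same $b$, the functions $v$ differ only on cell $b$, and there they differ by an affine function of $U_b(t)$. So the derivative curves cross at most once.

Lemma 3 with $m=\lceil n^{1/(2s+K)}\rceil$ gives the claimed bound. □
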